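# Modelling Attribute Dependencies with Averaged Embeddings when Attributes Repeat

Claude

*Autonomous unpublished manuscript*

## Abstract

Entities are often represented by averaging the vectors of their attributes. Such averages can capture arbitrary monotonic and non-monotonic attribute dependencies, if predictions are made by applying a ReLU and taking dot products with the same attribute vectors. However, this result assumes that no attribute occurs twice. We ask what this embedding strategy can do when attributes may be repeated, and a single embedding has to be exactly correct for bags of every length. With the original non-strict threshold, even the empty knowledge base can no longer be captured. We show that with a strict threshold, every propositional knowledge base can. The cost is high. One rule with $k$ premises needs at most $2k+1$ dimensions for any fixed bound on the length, but it needs $(1+o(1))3^k$ dimensions for all lengths, and the worst case over $n$ attributes is $\Theta(3^n)$. For rule bases in which no conclusion is used as a premise, we determine the dimension up to a polynomial in itself and $n$. Finally, non-monotonic dependencies are lost, but they can be recovered by adding one copy of a marker attribute to each bag.

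## 1 Introduction

Averaging is one of the most common ways to turn attribute vectors into an entity vector. It is used to obtain sentence vectors from word vectors [Arora et al., 2017] and to aggregate neighbours in graph neural networks [Xu et al., 2019]. Schockaert [2021] studied which logical dependencies survive this operation. In his framework, a rule is captured if its conclusion is predicted from the pooled vectors of its premises. Averaging followed by a dot product fails on very simple Horn rules. If a ReLU is applied to the average first, however, every propositional knowledge base can be simulated, and so can every stratified knowledge base of default rules. This holds even though the vectors are *tied*, meaning that each attribute has the same vector for pooling and for prediction.

That analysis treats the known attributes as a set, whereas a document is a bag of words. The rule $\textit{racket}\wedge\textit{court}\rightarrow\textit{tennis}$ should apply to a document that mentions *court* a thousand times and *racket* once. The known construction does not guarantee such behaviour. It relies on a large negative coordinate of one attribute outweighing the positive coordinates of all the others, which fails once the others are repeated often enough. Is there a different choice of vectors for which repetitions never matter?

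There are two reasons for doubt. First, the score of the conclusion has to be positive precisely when all premises have positive frequency. The obvious candidate is the smallest of these frequencies, but one ReLU layer cannot compute the minimum or maximum of three numbers [Mukherjee and Basu, 2017; Safran, 2026]. Second, because the vectors are tied, any coordinate that helps to predict the conclusion also disturbs the scores of the premises.

We show that both obstacles can be overcome for every propositional knowledge base, provided that the threshold is strict. We also show that the construction is asymptotically optimal for a single rule. For instance, a rule with ten premises can be simulated in 21 dimensions up to any prescribed length, while the least dimension that works for all lengths lies between 57,002 and 59,071. The lower bound does not depend on extremely long bags: a smaller embedding with integer coordinates already errs on a bag whose length is polynomial in the number of premises, the dimension and the magnitude of the coordinates. We then consider knowledge bases with many rules, where tying can increase the dimension superpolynomially, and non-monotonic dependencies.

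The closest earlier work concerns other scoring functions. Schockaert [2022] requires pooling to accumulate knowledge, and finds that linear scores then usually cannot verify propositional formulas. The distinction between bounded and unbounded input sizes is familiar from graph neural networks [Rosenbluth et al., 2023]. In particular, Schönherr and Lutz [2025] use continuity to limit what mean aggregation can express on graphs of all sizes, and our two counterexamples are instances of their argument. Their positive results allow several layers with independent weights, so they do not apply to the strategy considered here. Exponential bounds are also known for expressing a given monomial with one layer of smooth units [Lin et al., 2017] or with powers of linear forms. For example, $x_0x_1^2\cdots x_k^2$ needs $3^k$ such powers over $\mathbb C$ [Carlini et al., 2012]. Our bound has the same base, but it concerns ReLU scores of which only the signs are prescribed.

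## 2 Problem Setting

Let $\mathcal A$ be a set of $n\geq 2$ attributes. A *bag* is a non-zero vector $x\in\mathbb N^{\mathcal A}$, where $x_a$ is the number of occurrences of $a$. Its *length* is $\|x\|_1$. For any vector $v$, we write $\mathrm{supp}(v)$ for the set of positions where $v$ is non-zero, and $v_{-a}$ for the result of deleting position $a$. The unit vector for position $a$ is written $1_a$.

**Embedding and Labelling Functions.** Each attribute $a$ has a vector $\mathbf a\in\mathbb R^m$. We consider
$$
\mathit{Emb}_{\mathit{avg}}(x)=\frac{1}{\|x\|_1}\sum_{a\in\mathcal A}x_a\mathbf a
$$
together with the labelling function from Schockaert [2021] and its strict variant:
$$
\mathit{Lab}_{\mathit{relu}}(\mathbf e)=\{b\in\mathcal A\mid \mathrm{ReLU}(\mathbf e)\cdot\mathbf b\geq0\},\qquad
\mathit{Lab}_{\mathit{pos}}(\mathbf e)=\{b\in\mathcal A\mid \mathrm{ReLU}(\mathbf e)\cdot\mathbf b>0\}.
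$$
Here $\mathrm{ReLU}(s)=\max(s,0)$ is applied component-wise. It will be convenient to describe an embedding one coordinate at a time. Let $w_j\in\mathbb R^{\mathcal A}$ be the vector whose entry $w_{j,a}$ is the $j$-th coordinate of $\mathbf a$. Whether $b$ is predicted from $x$ depends only on the sign of the *score*
$$
s_b(x)=\sum_{j=1}^m w_{j,b}\,\mathrm{ReLU}(w_j\cdot x). \tag{1}
$$
This function is defined on all of $\mathbb R^{\mathcal A}$. It is continuous, and $s_b(\lambda x)=\lambda s_b(x)$ for $\lambda\geq0$.

**Consequence Relations.** We identify a set of attributes with their conjunction. An embedding *simulates* a propositional knowledge base $K$ *on bags* if, for every bag $x$ and every $b\in\mathcal A$,
$$
b\in\mathit{Lab}(\mathit{Emb}(x))\quad\text{iff}\quad K\models\mathrm{supp}(x)\rightarrow b .
$$
As in the original framework, this condition applies to all attributes, including those that only appear as premises. We write $\dim(K)$ for the least $m$ for which $K$ can be simulated on bags using $\mathit{Emb}_{\mathit{avg}}$ and $\mathit{Lab}_{\mathit{pos}}$. Our running example is
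$$
K_k=\{a_1\wedge\dots\wedge a_k\rightarrow b\}\quad\text{over}\quad\mathcal A=\{a_1,\dots,a_k,b\},\qquad k\geq2 .
$$
Table 1 summarises the results.

| Input | Labelling | Monotonic | Non-mon. | Dimension for $K_k$ |
|---|---|:-:|:-:|:-:|
| Sets | $\mathit{Lab}_{\mathit{relu}}$ | ✓ | ✓ | at most $2k+1$ |
| Bags | $\mathit{Lab}_{\mathit{relu}}$ | ✗ | ✗ | impossible |
| Bags | $\mathit{Lab}_{\mathit{pos}}$ | ✓ | ✗ | $(1+o(1))3^k$ |
| Bags with a marker | $\mathit{Lab}_{\mathit{pos}}$ | ✓ | ✓ | at most $2k+1$ |

*Table 1: Dependencies that can be modelled by averaging tied vectors. The check marks in the first row are due to Schockaert [2021].*

## 3 Monotonic Reasoning

Sections 3.1 and 3.2 discuss the limitations caused by repetition. Section 3.3 shows that all propositional knowledge bases can nonetheless be simulated, and Section 3.4 analyses how the dimension depends on the rules.

### 3.1 Bounded Length and Non-Strict Thresholds

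Repetitions are harmless when the length is bounded in advance. The following example uses the construction of Schockaert [2021], keeping only the coordinates that are needed for $K_k$.

**Example 1.** Fix $L$ and let $\delta=L+2k+1$. We use one coordinate for each of the $2k+1$ sets $Z$ of the form $\emptyset$, $\{a_i\}$ or $\{a_i,b\}$. Let $w_{Z,c}=-\delta$ if $c\in Z$ and $w_{Z,c}=1$ otherwise. For a bag $x$ of length at most $L$, the value $\mathrm{ReLU}(w_Z\cdot x)$ is $\|x\|_1$ if $Z$ is disjoint from $\mathrm{supp}(x)$, and $0$ otherwise. Hence $s_c(x)$ is negative if $c$ belongs to one of the sets $Z$ that are disjoint from $\mathrm{supp}(x)$, and positive otherwise. Both labelling functions therefore agree with $K_k$ on all bags of length at most $L$.

Without a bound on the length, the two labelling functions behave differently.

**Counterexample 1.** Let $K=\emptyset$ and $a\neq b$. To simulate $K$ on bags with $\mathit{Lab}_{\mathit{relu}}$, we need $s_b(1_a)<0$. By continuity, $s_b(N1_a+1_b)=N s_b(1_a+\frac1N1_b)<0$ for large $N$. Thus $b$ is not predicted from a bag that contains $b$.

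In the rest of this section we therefore use $\mathit{Lab}_{\mathit{pos}}$.

### 3.2 Low-Dimensional Embeddings

We will show that $K_k$ requires about $3^k$ coordinates. The score of $b$ forces some coordinate to involve exactly the premises in $T$, for every set $T$ of two or more premises. The scores of the premises then force each such coordinate to be accompanied by about $2^{|T|}$ others.

Both steps rely on the hyperplanes along which a score fails to be linear, as in the work of Mukherjee and Basu [2017] and Safran [2026]. Call a function on an orthant $\mathbb R_{\geq0}^J$ a *ReLU sum* if it has the form
$$
g(x)=\ell(x)+\sum_j c_j\,|v_j\cdot x|
$$
with $\ell$ linear and the sum finite. Since $\mathrm{ReLU}(s)=(s+|s|)/2$, every score is a ReLU sum, and so is its restriction to a face of the orthant. A vector is *mixed* if it has both a positive and a negative entry. The *kink* of $g$ at a mixed vector $v$ is
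$$
\kappa_g(v)=\sum_{j:\ v_j=\alpha_jv}c_j|\alpha_j|,
$$
where the sum ranges over those $v_j$ that are multiples of $v$.

Since $v$ is mixed, there is a point $p$ with positive entries such that $v\cdot p=0$, while $v_j\cdot p\neq0$ whenever $v_j$ is not a multiple of $v$. Suppose $p\pm h$ lie in the orthant and none of these latter linear forms changes sign between $p-h$ and $p+h$. Then
$$
g(p+h)+g(p-h)-2g(p)=2\kappa_g(v)\,|v\cdot h|. \tag{2}
$$
It follows that all kinks of the zero function are zero, and hence that kinks do not depend on how $g$ is written.

**Lemma 1.** *Let $f$ be a ReLU sum on $\mathbb R_{\geq0}^B$ which is positive on a bag iff the support of that bag is $B$. For every $T\subseteq B$ and all distinct $a,a'\in T$, there is a vector $v$ with $\mathrm{supp}(v)=T$, $v_av_{a'}<0$ and $\kappa_f(v)\neq0$.*

*Proof.* Write $f(x)=\ell(x)+\sum_jc_j|v_j\cdot x|$. We use induction on $T$, starting with $T=\{a,a'\}$. Write points as $(x_a,x_{a'},z)$. Choose $z$ with positive integer entries such that $v_j\cdot(0,0,z)\neq0$ whenever $\mathrm{supp}(v_j)\not\subseteq\{a,a'\}$. For large $N$, none of these linear forms changes sign on $[0,2]^2\times\{Nz\}$.

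Suppose that all kinks at mixed vectors with support $\{a,a'\}$ are zero. Then the remaining terms either cancel, if $v_j$ is mixed, or are linear on the orthant, if it is not. So $f$ is affine on $[0,2]^2\times\{Nz\}$, and we obtain the contradiction
$$
0<f(1,1,Nz)=\tfrac12f(2,0,Nz)+\tfrac12f(0,2,Nz)\leq0 .
$$

Now let $v$ be a suitable vector for $T$, and let $c\in B\setminus T$. By homogeneity and continuity, $f\geq0$ on the whole orthant and $f\leq0$ on the facet $x_c=0$. The restriction of $f$ to this facet is thus zero. Its kink at $v_{-c}$ equals $\sum_{\tau\in\mathbb R}\kappa_f(v+\tau1_c)$, where only finitely many terms are non-zero. Since $\kappa_f(v)\neq0$, we have $\kappa_f(v+\tau1_c)\neq0$ for some $\tau\neq0$. This gives a suitable vector for $T\cup\{c\}$. ∎

We now use the fact that the vectors are tied. Fix an embedding, an attribute $b$ and a set $I\subseteq\mathcal A\setminus\{b\}$. For each coordinate $j$ with $w_{j,b}\neq0$, let $u_j=(w_{j,a}/w_{j,b})_{a\in I}$. Define
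$$
\gamma(u)=\frac12\sum_{j:\ u_j=u}w_{j,b}\,|w_{j,b}|,\qquad Y=\{u\in\mathbb R^I\mid\gamma(u)\neq0\}.
$$
Note that $|Y|\leq m$. Write points supported in $I\cup\{b\}$ as $(y,x_b)$, with $y\in\mathbb R_{\geq0}^I$. From (1) we get, for $a\in I$,
$$
s_b(y,x_b)=\ell_b(y,x_b)+\sum_{u\in Y}\gamma(u)\,|u\cdot y+x_b|, \tag{3}
$$
$$
s_a(y,x_b)=\ell_a(y,x_b)+g_a(y)+\sum_{u\in Y}\gamma(u)\,u_a\,|u\cdot y+x_b|. \tag{4}
$$
Here $\ell_a$ and $\ell_b$ are linear, and the ReLU sum $g_a$ collects the coordinates with $w_{j,b}=0$. For $U\subseteq I$, let $Y_U=\{u\in Y\mid\mathrm{supp}(u)=U\}$. Let $\nu(U)$ be the number of positions that are negative in at least one vector from $Y_U$.

**Lemma 2.** *Suppose that for every $a\in I$ and every bag $x$ supported in $I\cup\{b\}$, we have $s_a(x)>0$ iff $x_a>0$. Then $|Y_U|\geq2^{|U|}-2^{|U|-\nu(U)}$ for every $U\subseteq I$.*

*Proof.* Call two vectors *$a$-neighbours* if they differ in position $a$ and nowhere else. Let $a\in U$, and let $u\in Y_U$ have a negative entry outside position $a$. Then $(u_{-a},1)$ is mixed. As in Lemma 1, the restriction of $s_a$ to the facet $x_a=0$ is zero. Computing its kink at $(u_{-a},1)$ from (4) gives
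$$
\sum_{u'\in Y:\ u'_{-a}=u_{-a}}\gamma(u')\,u'_a=0 .
$$
The term for $u$ is non-zero, so another term must be non-zero as well. Viewed as a subset of $\mathbb R^U$, the set $Y_U$ therefore has the following property:

> (∗) If a vector in the set has a negative entry outside position $a$, then it has an $a$-neighbour in the set.

It remains to show that a finite set $Z\subseteq\mathbb R^r$ with property (∗), in which $\nu$ positions take a negative value, has at least $2^r-2^{r-\nu}$ elements.

First observe that a non-empty subset of $\mathbb R^r$ in which every vector has a neighbour for every position has at least $2^r$ elements. Indeed, the last position takes at least two values, and induction applies to the vectors with each of these values.

We now use induction on $\nu$, the case $\nu=0$ being trivial. Let $a$ be a position that takes a negative value. For each such value $\theta$, the vectors with $u_a=\theta$ have neighbours for all other positions, so there are at least $2^{r-1}$ of them. If position $a$ takes two negative values, we are done.

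Otherwise, let $Z'=\{u_{-a}\mid u\in Z,\ u_a\geq0\}$, which again satisfies (∗). Each of the other $\nu-1$ positions $c$ takes a negative value in $Z'$. To see this, note that if $u_c<0$ and $u_a<0$, then $u$ has an $a$-neighbour, whose entry at $a$ must be non-negative. Hence
$$
|Z|\geq2^{r-1}+|Z'|\geq2^{r-1}+2^{r-1}-2^{r-\nu}.\qquad∎
$$

**Proposition 1.** *For $k\geq2$, any embedding $(\mathit{Emb}_{\mathit{avg}},\mathit{Lab}_{\mathit{pos}})$ that simulates $K_k$ on bags has dimension at least $3^k-2^{k+1}+1$.*

*Proof.* Take $I=\{a_1,\dots,a_k\}$. The assumption of Lemma 2 holds, and Lemma 1 applies to $f(y)=s_b(y,0)$. By (3), if $\kappa_f(v)\neq0$ then $Y$ contains a non-zero multiple of $v$. For any two positions of a set $T\subseteq I$, some vector in $Y_T$ thus has opposite signs in these positions. Hence $\nu(T)\geq|T|-1$, and Lemma 2 gives
$$
m\geq|Y|\geq\sum_{\emptyset\neq T\subseteq I}\left(2^{|T|}-2\right)=3^k-2^{k+1}+1.\qquad∎
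$$

Note that long rules do not have to be stated explicitly for this bound to apply. The chain $a_1\wedge a_2\rightarrow c_2$, $c_2\wedge a_3\rightarrow c_3$, …, $c_{k-1}\wedge a_k\rightarrow b$ entails the same rules among $a_1,\dots,a_k,b$ as $K_k$. These $k-1$ rules with two premises are therefore subject to the same lower bound.

The proof of Proposition 1 uses arbitrarily long bags. In the appendix, we show that polynomial length is enough when the coordinates are integers.

**Proposition 2.** *Let $k\geq2$, $1\leq m\leq3^k-2^{k+1}$ and $M\geq1$. If all attribute vectors belong to $\{-M,\dots,M\}^m$, then $(\mathit{Emb}_{\mathit{avg}},\mathit{Lab}_{\mathit{pos}})$ disagrees with $K_k$ on some bag of length at most $40(k+1)^2m^3M^4$.*

For integer embeddings of dimension $2k+1$, with $k\geq3$, the growth of the coordinates with $L$ in Example 1 is thus unavoidable, up to a polynomial.

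### 3.3 Modelling Monotonic Dependencies on Bags

Our construction starts from the observation that the scores (1) are partial derivatives of a single function:
$$
s_b=\tfrac12\,\partial_b\Phi,\qquad\Phi(x)=\sum_{j=1}^m\mathrm{ReLU}(w_j\cdot x)^2 . \tag{5}
$$
The same fact is known for autoencoders with tied weights [Kamyshanska and Memisevic, 2015]. All coefficients in (5) are positive, but the next lemma shows that we can work with arbitrary signs. Let $q(s)=s|s|/2$, so that $q$ is odd and $q'(s)=|s|$.

**Lemma 3.** *Let $\Psi(x)=\sum_{v\in V}c_v\,q(v\cdot x)$, with $V\subseteq\mathbb R^{\mathcal A}$ finite and $c_v\in\mathbb R$. For every sufficiently large $\Lambda$, there is an embedding of dimension $|V|+2n$ such that $s_b(x)=\partial_b\Psi(x)+\Lambda x_b$ for all $b$ and $x$.*

*Proof.* Replacing $v$ by $-v$ where needed, we may assume that all $c_v\geq0$. Since $q(s)=\mathrm{ReLU}(s)^2-s^2/2$, we have
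$$
2\Psi(x)+\Lambda\|x\|_2^2=\sum_{v}\mathrm{ReLU}\big(\sqrt{2c_v}\,v\cdot x\big)^2+\Big(\Lambda\|x\|_2^2-\sum_vc_v(v\cdot x)^2\Big).
$$
For large $\Lambda$, the quadratic form in brackets is positive definite, so it equals $\sum_{i=1}^n(p_i\cdot x)^2$ for some vectors $p_i$. Moreover, $(p_i\cdot x)^2=\mathrm{ReLU}(p_i\cdot x)^2+\mathrm{ReLU}(-p_i\cdot x)^2$. We take the vectors $\sqrt{2c_v}\,v$ and $\pm p_i$ as the $w_j$ and apply (5). ∎

For each rule $B\rightarrow b$ we now need a function that raises the score of $b$ when the rule applies, without affecting the score of any other absent attribute. Let $B\neq\emptyset$ and $b\notin B$. For $u\in\{-1,0,1\}^B$, extended by zeros outside $B$, let $\mu(u)=(-\frac12)^{|\mathrm{supp}(u)|}$. Summing over all such $u$, define
$$
F_B(x)=-\sum_u\mu(u)\,|u\cdot x|,\qquad\Psi_{B,b}(x)=-\sum_u\mu(u)\,q(x_b+u\cdot x).
$$
When $|B|\leq2$, the function $F_B$ agrees with $\min_{a\in B}x_a$ on the orthant. For larger $B$ it is a different function with the same zeros.

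**Lemma 4.** *For every $x\in\mathbb R_{\geq0}^{\mathcal A}$ the following hold.*

1. *If $B\subseteq\mathrm{supp}(x)$ then $F_B(x)>0$. Otherwise $F_B(x)=0$.*
2. *If $x_b=0$ then $\partial_b\Psi_{B,b}(x)=F_B(x)$.*
3. *If $a\neq b$ and $x_a=0$ then $\partial_a\Psi_{B,b}(x)=0$.*

*Proof.* We have $\sum_u\mu(u)e^{it\,u\cdot x}=\prod_{a\in B}(1-\cos tx_a)$, and in particular $\sum_u\mu(u)=0$. The classical identity $|s|=\frac2\pi\int_0^\infty(1-\cos ts)\,t^{-2}\,dt$ therefore yields
$$
F_B(x)=\frac2\pi\int_0^\infty\prod_{a\in B}(1-\cos tx_a)\,\frac{dt}{t^2}.
$$
The integrand is identically zero if $x_a=0$ for some $a\in B$, and it is positive almost everywhere otherwise. This proves the first claim. The second follows from $q'(s)=|s|$. For the third, we have $\partial_a\Psi_{B,b}(x)=-\sum_u\mu(u)\,u_a\,|x_b+u\cdot x|$. When $x_a=0$, changing the sign of $u_a$ negates the corresponding term, so the sum vanishes. ∎

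Call $B\rightarrow b$ a *minimal rule* of $K$ if $B$ is minimal among the non-empty subsets of $\mathcal A\setminus\{b\}$ with $K\models B\rightarrow b$. Let $\mathcal D_b$ be the family of all sets that are contained in the body of some minimal rule with head $b$.

**Proposition 3.** *Every propositional knowledge base $K$ over $\mathcal A$ can be simulated on bags using $\mathit{Emb}_{\mathit{avg}}$ and $\mathit{Lab}_{\mathit{pos}}$. Moreover,*
$$
\dim(K)\leq2n+\min\Big(\frac{3^n-1}{2},\ \sum_{b\in\mathcal A}\sum_{T\in\mathcal D_b}2^{|T|}\Big).
$$

*Proof.* Let $\Psi$ be the sum of $\Psi_{B,b}$ over all minimal rules $B\rightarrow b$. The partial derivatives of $\Psi$ are Lipschitz, with some common constant $C$. Apply Lemma 3 with $\Lambda>C$.

Let $x$ be a bag and $b\in\mathcal A$. If $x_b=0$, then Lemma 4 gives
$$
s_b(x)=\partial_b\Psi(x)=\sum_{B:\ B\rightarrow b\text{ minimal}}F_B(x).
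$$
This is positive iff $\mathrm{supp}(x)$ contains the body of a minimal rule with head $b$, which holds iff $K\models\mathrm{supp}(x)\rightarrow b$. If $x_b>0$, then $b$ is trivially entailed. Lemma 4 gives $\partial_b\Psi(x-x_b1_b)\geq0$, and hence $s_b(x)\geq(\Lambda-C)x_b>0$, as required.

The linear forms occurring in $\Psi$ are given by the vectors $1_b+u$, where $u$ has entries in $\{-1,0,1\}$ and $\mathrm{supp}(u)\in\mathcal D_b$. This gives the second bound. They are also non-zero elements of $\{-1,0,1\}^{\mathcal A}$, and the terms for $v$ and $-v$ can be merged because $q$ is odd. This gives the first bound. ∎

The proof does not use that the entries of $x$ are integers. The same embedding is thus correct for weighted averages with arbitrary positive weights, such as those of Arora et al. [2017]. Combining Propositions 1 and 3, we obtain the following.

**Corollary 1.** *For $k\geq2$ we have*
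$$
3^k-2^{k+1}+1\ \leq\ \dim(K_k)\ \leq\ 3^k+2k+2 .
$$
*For $n\geq3$, the largest value of $\dim(K)$ over $n$ attributes lies between $3^{n-1}-2^n+1$ and $(3^n-1)/2+2n$.*

### 3.4 Knowledge Bases with Many Rules

We may hope that different rules can share their coordinates. To study this, call $K$ *flat* if it is a set of rules $B\rightarrow b$ with non-empty bodies, such that no head occurs in any body. Rules that predict document categories from words are of this kind. The minimal rules of a flat knowledge base are simply those of its rules whose body does not strictly contain another body for the same head.

**Proposition 4.** *For every flat knowledge base $K$,*
$$
\frac{\max_b|\mathcal D_b|-n}{2}\ \leq\ \dim(K)\ \leq\ 2n+\sum_b|\mathcal D_b|^{\log_23}.
$$
*In particular, $n+\dim(K)$ and $n+\sum_b|\mathcal D_b|$ are each bounded by a fixed polynomial in the other.*

*Proof.* For the lower bound, fix an embedding of dimension $m$ that simulates $K$ on bags, and a head $b$. Let $I$ be the set of attributes that occur in a body. None of them is a head, so the assumption of Lemma 2 holds. Let $\mathcal U=\{U\subseteq I\mid\nu(U)\geq1\}$. Then $|Y_U|\geq2^{|U|-1}$ for each $U\in\mathcal U$.

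Let $B\rightarrow b$ be a minimal rule with $|B|\geq2$. Apply Lemma 1, with $T=B$, to the restriction of $s_b$ to $\mathbb R_{\geq0}^B$. By (3), there is some $u\in Y$ whose restriction to $B$ is mixed and has no zero entries. Hence $B\subseteq\mathrm{supp}(u)\in\mathcal U$. So every member of $\mathcal D_b$ with at least two elements is contained in a member of $\mathcal U$. There are at most $n$ other members, and therefore
$$
|\mathcal D_b|-n\leq\sum_{U\in\mathcal U}2^{|U|}\leq2|Y|\leq2m .
$$

For the upper bound, let $p=\log_23$. By Proposition 3, it suffices to show that $\sum_{T\in\mathcal D}2^{|T|}\leq|\mathcal D|^p$ for every family $\mathcal D$ that is closed under subsets. We use induction on the number of attributes, the case without attributes being clear. Suppose that $N_0$ members of $\mathcal D$ omit a given attribute and $N_1$ contain it, so that $N_1\leq N_0$. By induction, the sum is at most $N_0^p+2N_1^p$. This is at most $(N_0+N_1)^p$, because $(z+N_1)^p-z^p$ is non-decreasing in $z\geq0$ and equals $2N_1^p$ at $z=N_1$. ∎

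By Corollary 1, the exponent $\log_23$ cannot be lowered. Proposition 4 also reveals what it costs to tie the vectors.

**Example 2.** Let $\mathcal A$ consist of $b$ and $k$ disjoint groups $G_1,\dots,G_k$ of $g$ attributes each, so that $n=gk+1$. Let $K$ contain all rules $a_1\wedge\dots\wedge a_k\rightarrow b$ with $a_i\in G_i$. Then $|\mathcal D_b|=(g+1)^k$.

Suppose that each attribute could have a separate vector for prediction. Each score could then be any linear combination of the functions $\mathrm{ReLU}(w_j\cdot x)$. We could use $x_a$ as the score of $a\neq b$, and $x_b+F_{\{1,\dots,k\}}(y)$ as the score of $b$, where $y_i=\sum_{a\in G_i}x_a$. This simulates $K$ on bags with $n+3^k-1$ coordinates. For $g=3^k$, untied vectors thus need fewer than $2n$ dimensions, whereas
$$
\dim(K)\geq\frac{3^{k^2}-n}{2}=n^{\Omega(\log n)}.
$$

The order of this exponent is the largest possible. Lemma 1 does not rely on tying, so a minimal rule with $k$ premises requires at least $2^k-k-1$ coordinates even with untied vectors. If the untied dimension is polynomial in $n$, all minimal rules thus have $O(\log n)$ premises, and Proposition 3 gives $\dim(K)\leq n^{O(\log n)}$.

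## 4 Non-Monotonic Reasoning

We use the same semantics as Schockaert [2021]. A stratified knowledge base is a list of formulas $\Theta=(\alpha_1,\dots,\alpha_r)$. We write $\Theta\models S\vartriangleright b$ if, for some $i\in\{0,\dots,r\}$, the formula $\alpha_1\wedge\dots\wedge\alpha_i\wedge S$ is consistent and entails $b$. Taking $i=0$ shows that this holds whenever $b\in S$. Simulation on bags is defined as before. Counterexample 1 still rules out $\mathit{Lab}_{\mathit{relu}}$, and a strict threshold no longer helps.

**Counterexample 2.** Let $\Theta=(a\wedge c\rightarrow\neg b,\ a\rightarrow b)$. Then $\Theta\models a\vartriangleright b$ and $\Theta\not\models a\wedge c\vartriangleright b$. With $\mathit{Lab}_{\mathit{pos}}$ we need $s_b(1_a)>0$. By continuity, $s_b(N1_a+1_c)>0$ for large $N$, so $b$ is wrongly predicted.

The problem is that an average cannot tell one occurrence of $c$ in a long bag from a negligible perturbation. In transformers, a beginning-of-sequence token is used to recover counts from averages [Weiss et al., 2021]. In the same spirit, we add exactly one copy of a marker $\star\notin\mathcal A$ to each bag. The marker has its own vector $\mathbf v_\star$, but it is not one of the labels:
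$$
\mathit{Emb}_\star(x)=\frac{1}{1+\|x\|_1}\Big(\mathbf v_\star+\sum_{a\in\mathcal A}x_a\mathbf a\Big).
$$

**Proposition 5.** *For every stratified knowledge base $\Theta$ over $\mathcal A$, there are vectors for the attributes and the marker such that, for every bag $x$ and every $b\in\mathcal A$, we have $b\in\mathit{Lab}_{\mathit{pos}}(\mathit{Emb}_\star(x))$ iff $\Theta\models\mathrm{supp}(x)\vartriangleright b$. The same vectors also work with $\mathit{Lab}_{\mathit{relu}}$.*

*Proof.* We work over $\mathcal A\cup\{\star\}$, and only consider non-negative integer vectors $x$ with $x_\star=1$. Let $\varepsilon(B,b)=1$ if $\Theta\models B\vartriangleright b$ and $\varepsilon(B,b)=-1$ otherwise. With $\delta=8^n$, define
$$
\Psi=\sum_{b\in\mathcal A}\ \sum_{\emptyset\neq B\subseteq\mathcal A\setminus\{b\}}\varepsilon(B,b)\,\delta^{|B|}\,\Psi_{B\cup\{\star\},b},
$$
and apply Lemma 3. Let $S=\mathrm{supp}(x)\cap\mathcal A$. If $x_b=0$, Lemma 4 gives
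$$
s_b(x)=\partial_b\Psi(x)=\sum_{\emptyset\neq B\subseteq S}\varepsilon(B,b)\,\delta^{|B|}\,F_{B\cup\{\star\}}(x). \tag{6}
$$

Each value $F_{B\cup\{\star\}}(x)$ in this sum lies in $[2^{-n},2^n]$. For the lower bound, note that it is a positive integer multiple of $2^{-|B|-1}$ and that $|B|+1\leq n$. For the upper bound, note that $F_{B\cup\{\star\}}$ vanishes when $x_\star=0$, and that raising $x_\star$ to $1$ changes it by at most $\sum_u|\mu(u)|=2^{|B|+1}$.

For $S\neq\emptyset$, the term for $B=S$ in (6) thus has absolute value at least $2^{-n}\delta^{|S|}=4^n\delta^{|S|-1}$. There are fewer than $2^n$ other terms, each of absolute value at most $2^n\delta^{|S|-1}$. Hence $s_b(x)$ is non-zero and has sign $\varepsilon(S,b)$.

Now suppose $x_b\geq1$. By (6), we have $\partial_b\Psi(x-x_b1_b)\geq-4^n\delta^n$. If $C$ is a Lipschitz constant for the partial derivatives of $\Psi$, then $s_b(x)\geq(\Lambda-C-4^n\delta^n)\,x_b$. This is positive when $\Lambda$ is chosen large enough. Since none of the scores on bags is zero, the two labelling functions agree. ∎

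The marker also removes the exponential cost of a single rule.

**Example 3.** For $K_k$, take the $2k+1$ coordinates whose linear forms $w_j\cdot x$ are $x_{a_i}$ and $x_\star-x_{a_i}-x_b$, for $1\leq i\leq k$, and $\frac12x_\star+x_b$. Let $\chi_i=1$ if both $a_i$ and $b$ are absent, and $\chi_i=0$ otherwise. Then $s_{a_i}(x)=x_{a_i}-\chi_i$ and $s_b(x)=\frac12+x_b-\sum_i\chi_i$. So $(\mathit{Emb}_\star,\mathit{Lab}_{\mathit{pos}})$ simulates $K_k$ on all bags.

## 5 Concluding Remarks

With a strict threshold, averaging tied vectors and applying a ReLU can capture every propositional knowledge base, regardless of how often attributes are repeated. This requires exact cancellations between coordinates, and for one rule with $k$ premises it takes about $3^k$ of them. Adding a single marker to each bag brings the dimension for that rule back to at most $2k+1$, and it restores non-monotonic reasoning. This suggests that such markers may be useful when averaged embeddings have to generalise to longer inputs, although our results concern exact representation and do not address learning.

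Some questions remain open. The worst-case dimension has been determined only to lie asymptotically between $\frac13\cdot3^n$ and $\frac12\cdot3^n$. Proposition 4 does not cover knowledge bases in which rules can be chained. Finally, for $K_k$ with untied vectors, we only know that the least dimension lies between $2^k-k-1$ and $3^k+k$.

## Appendix A. Proof of Proposition 2

Let $n=k+1$ and $L=40n^2m^3M^4$, and suppose that the embedding agrees with $K_k$ on all bags of length at most $L$. The proof of Proposition 1 used the correctness of the embedding in only two ways:

1. for the three bags in the base case of Lemma 1;
2. to conclude that all kinks are zero for the restriction of $s_b$ to $x_b=x_a=0$, and for the restriction of $s_a$ to $x_a=0$, where $a$ is a premise.

We show that both steps remain valid. It then follows that $m\geq3^k-2^{k+1}+1$, a contradiction. We will use the fact that a non-zero polynomial of degree at most $d$ cannot vanish on a grid with $d+1$ values in each coordinate.

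**The base case.** Write $f(y)=s_b(y,0)$ using the integer vectors $w_j$. We can choose $z$ with entries in $\{1,\dots,m+1\}$, and take $N=4M$. The relevant linear forms have absolute value at least $4M$ at $(0,0,Nz)$, and they change by at most $4M$ on $[0,2]^2\times\{Nz\}$. So their absolute values are affine on this set. The three bags have length at most $2+4M(m+1)k\leq L$.

**The kinks.** Let $g$ be one of the restrictions above, and let $J$ be the set of its remaining variables. Suppose $x\in\mathbb N^J$ has positive entries and length less than $L$. Then $g(x)\leq0$. Adding one copy of $a$ makes the score positive, and changes it by at most $mM^2$. Hence
$$
-mM^2<g(x)\leq0. \tag{7}
$$

By (1), we have $g(x)=\ell(x)+\frac12\sum_{j=1}^mc_j|v_j\cdot x|$, where the $c_j$ and the entries of the $v_j$ are integers of absolute value at most $M$. Suppose that $\kappa_g(v)\neq0$ for some mixed $v$. Then some $v_j$ is a non-zero multiple of $v$. After rescaling, we may thus assume that the entries of $v$ are integers with greatest common divisor $1$ and absolute value at most $M$. Every $v_j$ that is a multiple of $v$ is then an integer multiple, so $|\kappa_g(v)|\geq\frac12$.

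We next find a short integer point at which (2) can be applied. For $y\in\mathbb R^J$, let
$$
P(y)=\sum_{i:\ v_i>0}v_iy_i,\qquad Q(y)=-\sum_{i:\ v_i<0}v_iy_i,\qquad
p(y)_i=\begin{cases}y_iQ(y)&\text{if }v_i\geq0,\\ y_iP(y)&\text{if }v_i<0.\end{cases}
$$
Then $v\cdot p(y)=0$. If $y$ has positive entries and $v\cdot y=0$, then $p(y)$ is a positive multiple of $y$. So $v_j\cdot p(y)$ is a non-zero quadratic polynomial in $y$ whenever $v_j$ is not a multiple of $v$. Choose $y\in\{1,\dots,2m+1\}^J$ at which none of these polynomials vanishes, and put $p=p(y)$. This point has positive integer entries and length at most $9n^2m^2M$.

Let $t=2mM^2$ and $N=2Mt$, and let $h=t1_i$ for some $i$ with $v_i\neq0$. The points $Np$ and $Np\pm h$ have positive integer entries and length at most $36n^2m^3M^4+t<L$. If $v_j$ is not a multiple of $v$, then $|v_j\cdot Np|\geq N>|v_j\cdot h|$, so this linear form does not change sign. Equation (2) now gives
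$$
|g(Np+h)+g(Np-h)-2g(Np)|=2\,|\kappa_g(v)|\,t\,|v_i|\geq2mM^2 .
$$
By (7), however, the left-hand side is strictly less than $2mM^2$. Hence all kinks of $g$ are zero. ∎
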